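# Integrality gaps for maximum cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galbiati and Maffioli approximate the maximum cut whose shores differ in size by at most ηn by rounding a semidefinite relaxation. We study how far their guarantees can be improved with the same relaxation. For every η ≤ 1/2 we give unweighted bipartite graphs whose optimum is asymptotically at most 4 − √10 = 0.8377… times the relaxed value; their guarantee at η = 1/2 is 0.797. We then determine the worst-case fraction of the weight left uncut by the best feasible cut when the relaxed value is 1 − ε, for every fixed η < 1 and ε → 0. For η < 1/3 it tends to (1 − 3η)/6. For 1/3 ≤ η < 1 it is asymptotic to ((1 − η)/(2 + η))^{1/2}(ε/3)^{1/4}, whereas without a balance constraint it has order √ε. The lower bounds come from explicit graphs, and a new rounding algorithm matches them.

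*Keywords:* Integrality gap; Semidefinite programming; Maximum cut; Limited unbalance cut

## 1. Introduction

In the Maximum Cut with Limited Unbalance problem (MaxCUT-LU) we are given a graph on $n$ vertices with nonnegative edge weights, and a bound $B=\eta n$. We seek a heaviest cut whose shores differ in cardinality by at most $B$. Galbiati and Maffioli [6] extended to this problem the semidefinite relaxation used for Max Bisection by Frieze and Jerrum [5] and by Ye [10]. Their ratio is 0.699 at $\eta=0$ and stays just below 0.8 for $0.2\le\eta\le0.8$. It approaches the constant 0.87856 of Goemans and Williamson [7] only as $\eta\to1$. We ask how much of this loss is due to the relaxation itself.

Our first result, Theorem 2, shows that no cut can be guaranteed to reach more than $4-\sqrt{10}<0.838$ times the relaxed value, for any $\eta\le1/2$. The corresponding bound remains below 0.87856 up to $\eta=5/7$. Table 1 compares these bounds with the ratios of [6].

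Our second result is asymptotically sharp. Normalize the total weight to 1, take $B\equiv n \pmod 2$, and put

$$\omega(\eta)=\frac{\max(0,1-3\eta)}6,\qquad \Gamma(\eta)=3^{-1/4}\sqrt{\frac{1-\eta}{2+\eta}}.$$

Theorem 11 rounds any relaxed solution of value $1-\varepsilon$ to a feasible cut of weight at least

$$1-\omega(\eta)-\Gamma(\eta)\,\varepsilon^{1/4}-O(\varepsilon^{1/3}).\tag{1}$$

Each of the three losses is forced by a family of graphs. The term $\omega(\eta)$ is optimal for $\eta<1/3$. The exponent $1/4$ and the constant $\Gamma(\eta)$ are optimal for each $\eta\in[1/3,1)$. The last exponent cannot be raised in a bound uniform in $\eta$. In particular, a nearly perfect relaxed solution guarantees a nearly perfect feasible cut exactly when $\eta\ge1/3$.

The closest earlier gaps that we know concern $\eta=0$. Guruswami et al. [8] gave graphs of relaxed value 1 whose bisections weigh less than 0.95. Proposition 3 is their three-component construction taken to its extreme, and the idea of cutting a graph into pieces that are then oriented separately is also theirs. Brakensiek et al. [3] obtained the ratio 0.87853, with solutions that satisfy further conditions, including triangle inequalities, which we do not impose. Without a balance constraint the gap is 0.87856… and the loss is $\Theta(\sqrt\varepsilon)$ [4,7].

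Stronger relaxations do better. Using the Lasserre hierarchy, Austrin et al. [2] approximate Max Bisection within 0.8776. Raghavendra and Tan [9] lose only $O(\sqrt\varepsilon)$, plus an arbitrarily small constant, when the optimum is $1-\varepsilon$. Both results carry over to MaxCUT-LU by adding $B$ isolated vertices. Our examples therefore separate the relaxation of [6] from these methods, in ratio for $\eta\le2/3$ and in the order of the loss for every $\eta<1$.

Section 2 fixes the notation. Sections 3 and 4 present the instances, Section 5 the algorithm, and Section 6 a summary.

## 2. The formulation

The edge weights $w_{ij}$ of $G=(V,E)$ sum to 1. We assume throughout that $B<n$ is an integer with $B\equiv n\pmod 2$. Lowering $B$ to such a value leaves the feasible cuts unchanged. The optimum is

$$w^*=\max\Big\{\sum_{(i,j)\in E}w_{ij}\frac{1-x_ix_j}2:\ \Big|\sum_i x_i\Big|\le B,\ x_i\in\{-1,1\}\Big\},$$

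and the relaxation of [6], written with vectors, is

$$w^{\rm SDP}=\max\Big\{\sum_{(i,j)\in E}w_{ij}\frac{1-v_i\cdot v_j}2:\ \Big\|\sum_i v_i\Big\|\le B,\ \|v_i\|=1\Big\}.\tag{2}$$

For $0\le\eta<1$ we study the following two quantities, both taken over the instances with $B\ge\eta n$:

$$\operatorname{gap}(\eta)=\inf\frac{w^*}{w^{\rm SDP}},\qquad \Lambda(\eta,\varepsilon)=\sup\{1-w^*:\ w^{\rm SDP}\ge1-\varepsilon\}.$$

As in [3], it is convenient to describe instances with weighted nodes. A *template* is a graph of total edge weight 1 whose nodes have masses $m_a\ge0$ summing to 1. A node is *heavy* if its mass is positive, and *light* otherwise.

An *$\eta$-assignment* consists of numbers $z_a\in[-1,1]$ with $|\sum m_az_a|\le\eta$. Its value is $\sum w_{ab}(1-z_az_b)/2$. A *vector $\eta$-assignment* is defined in the same way with unit vectors. The value is affine in each $z_a$, so some optimal $\eta$-assignment is $\pm1$ on all light nodes.

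**Lemma 1.** *Let $0\le\eta'\le\eta<1$. Suppose that a template has a vector $\eta$-assignment of value at least $c$, and that all its $\eta$-assignments have value at most $s$. Then there is a sequence of instances with $B\ge\eta'n$, $B/n\to\eta'$, $w^{\rm SDP}\ge c$ and $\limsup w^*\le s$.*

**Proof.** Multiply the masses by $q=(1+\eta')/(1+\eta)$ and add two isolated nodes, each of mass $(1-q)/2$. Their vectors can contribute any vector of length at most $1-q$ to the balance constraint. Since $q\eta=\eta'+1-q$, the new template satisfies both hypotheses with $\eta'$ in place of $\eta$.

Now replace each node $a$ by $n_a=\lfloor Mm_a\rfloor+1$ vertices carrying the vector of $a$. Spread each weight $w_{ab}$ evenly over the $n_an_b$ corresponding pairs. As $M\to\infty$, the sum of the vectors has length at most $\eta'n+O(1)$. So they are feasible for some $B$ of the right parity with $\eta'n\le B\le\eta'n+O(1)$.

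Given a feasible cut, let $z_a$ be the average sign of the copies of $a$. The value of $z$ equals the weight of the cut, and $|\sum m_az_a|\le\eta'+O(1/M)$. The conclusion follows by compactness. ∎

## 3. The instances for small unbalance

Our first graphs are obtained from a $k$-cycle by replacing each edge with many parallel paths of length two.

**Theorem 2.** *For every integer $k\ge3$ and $0\le\eta\le1-2/k$,*

$$\operatorname{gap}(\eta)\le g_k:=\frac{2-2/k}{1+\sqrt{1-4(k-1)k^{-2}\sin^2(\pi/k)}}.$$

*The bound holds already for unweighted planar bipartite graphs with $B/n\to\eta$. In particular $g_4=4-\sqrt{10}$, $g_5<0.850$, $g_6<0.865$ and $g_7<0.878$.*

**Proof.** By Lemma 1 it suffices to give a template for $\eta=1-2/k$. Take a cycle of $2k$ edges of equal weight, whose nodes are alternately light and of mass $1/k$.

Consider an $\eta$-assignment that is $\pm1$ on the light nodes. If these all have the same sign, its value is $(1\pm\sum m_az_a)/2\le(1+\eta)/2=1-1/k$. Otherwise at least two heavy nodes have neighbours of opposite signs. Each of them loses half the weight of its two edges, so the value is again at most $1-1/k$.

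Give the $j$-th heavy node the vector

$$v_j=\Big(\eta,\ \sqrt{1-\eta^2}\cos\frac{2\pi j}k,\ \sqrt{1-\eta^2}\sin\frac{2\pi j}k\Big).$$

These vectors average to $(\eta,0,0)$. Give the light node between $j$ and $j+1$ the unit vector opposite to $v_j+v_{j+1}$. Every edge then has value

$$\frac12+\frac{\|v_j+v_{j+1}\|}4=\frac{1+\sqrt{1-(1-\eta^2)\sin^2(\pi/k)}}2 .$$

The ratio of the two values is $g_k$. The graphs produced by Lemma 1 are those described before the theorem, together with isolated vertices. ∎

For $\eta<1/3$ there is a gap even at relaxed value 1. The construction follows [8].

**Proposition 3.** *For $0\le\eta<1/3$ and $\varepsilon\ge0$ we have $\Lambda(\eta,\varepsilon)\ge\omega(\eta)$ and $\operatorname{gap}(\eta)\le1-\omega(\eta)$.*

**Proof.** Take three disjoint edges of equal weight, each joining a light node to a node of mass $1/3$. Three vectors summing to zero, together with their opposites, give value 1.

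In an $\eta$-assignment two heavy nodes have the same sign, say $z_1,z_2\ge0$. Then $\sum|z_j|\le3\eta-z_3+|z_3|\le3\eta+2$. The value is at most $\sum(1+|z_j|)/6\le(5+3\eta)/6$, and Lemma 1 applies. ∎

## 4. The instances for large unbalance

The next template has two components. One exceeds the allowed unbalance slightly. The other is a long, perfectly balanced path, whose mass lies on one colour class near its left end and on the other near its right end. Reversing the signs on the whole path does not help a cut. A vector solution, however, can bend the path slightly and so cancel the excess of the first component.

**Theorem 4.** *For fixed $1/3\le\eta<1$ and $\varepsilon\to0$ we have $\Lambda(\eta,\varepsilon)\ge\Gamma(\eta)\varepsilon^{1/4}-O_\eta(\sqrt\varepsilon)$.*

**Proof.** Constants in this proof may depend on $\eta$. Let $k$ be large, put $t=(1-\eta)/(4k+2)$, and let $K$ be the least odd integer greater than $4k+2\eta k/(1-\eta)$.

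Take a path $0,1,\dots,K$ with edges of weight 1. Its heavy nodes, each of mass $2t$, are the *left* nodes $1,3,\dots,2k-1$ and the *right* nodes $K-1,K-3,\dots,K-2k+1$. No two of them are adjacent. Add a separate edge of weight $(\eta+2t)/t$, joining a light node to a node $*$ of mass $\eta+2t$. The masses sum to 1. The total weight, by which we shall divide, is

$$W=K+2+\frac\eta t=\frac{2(2+\eta)}{1-\eta}\,k+O(1).\tag{3}$$

*Every $\eta$-assignment loses weight at least 1.* We may assume that $z$ is $\pm1$ on the light nodes. Put $y_a=(-1)^az_a$ on the path, so that edge $(a,a+1)$ loses $(1-y_ay_{a+1})/2$. If two consecutive light nodes have different values of $y$, the one or two edges between them lose exactly 1.

Otherwise we may assume that $y=1$ on all light nodes of the path. The path then loses $L_1=\sum_{a\text{ heavy}}(1-y_a)$. It has equally many odd and even heavy nodes, so its contribution to $\sum m_az_a$ is at most $2tL_1$ in absolute value. The separate edge loses $L_2\ge(\eta+2t)(1-|z_*|)/(2t)$. Hence

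$$\eta\ge(\eta+2t)|z_*|-2tL_1\ge\eta+2t-2t(L_1+L_2),$$

which gives $L_1+L_2\ge1$.

*A vector assignment.* For $0\le a<K$ let $p_a$ be the number of left nodes minus the number of right nodes in $\{0,\dots,a\}$. Thus $p_a=\min(\lceil a/2\rceil,\lceil(K-1-a)/2\rceil,k)=p_{K-1-a}$, and

$$R:=\sum_ap_a^2=k^2K-\tfrac83k^3+O(k^2)=\tfrac13k^2W+O(k^2).$$

Define $\psi_0,\dots,\psi_K$ by $\psi_a-\psi_{a+1}=p_a/R$ and $\psi_{K-a}=-\psi_a$. Summation by parts gives

$$2\sum_{a\text{ left}}\psi_a=\sum_{a\text{ left}}\psi_a-\sum_{a\text{ right}}\psi_a=\sum_ap_a(\psi_a-\psi_{a+1})=1.$$

On left nodes $0\le\psi_a\le kK/R=O(1/k)$. By continuity there is therefore $\rho=1+O(k^{-2})$ with $\sum_{a\text{ left}}\sin\rho\psi_a=1/2$.

Set $v_a=(-1)^a(\sin\rho\psi_a,\cos\rho\psi_a)$. Give $(1,0)$ to the node $*$ and $(-1,0)$ to its neighbour. For a left node $a$ we have $v_a+v_{K-a}=(-2\sin\rho\psi_a,0)$. The path thus contributes $(-2t,0)$ to the balance constraint, and the total is $(\eta,0)$, as required. The weight lost is $\sum_a\sin^2(\rho p_a/2R)\le\rho^2/(4R)$.

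Dividing by $W$ and applying Lemma 1, we obtain $\Lambda(\eta,\varepsilon_k)\ge1/W$, where

$$\varepsilon_k=\frac{\rho^2}{4RW}=\frac{3}{4k^2W^2}\,(1+O(1/k)).$$

By (3), $4k^2/(3W^2)=\Gamma(\eta)^4(1+O(1/k))$, so $1/W=\Gamma(\eta)\varepsilon_k^{1/4}(1+O(1/k))$. Given a small $\varepsilon$, take the first $k$ with $\varepsilon_k\le\varepsilon$. Since $\varepsilon_{k-1}/\varepsilon_k=1+O(1/k)$ and $1/k=O(\varepsilon^{1/4})$, the theorem follows. ∎

## 5. The algorithm for nearly perfect solutions

In this section $\eta=B/n$, $\omega=\omega(\eta)$ and $\Gamma=\Gamma(\eta)$, and all implied constants are absolute. We are given $0<\varepsilon\le1$ and a solution of (2) of value at least $1-\varepsilon$. Put $\delta=\varepsilon^{1/6}$, and write $\mu(A)=|A|/n$ for $A\subseteq V$. As in [6], we disregard numerical precision.

For an edge $f=(i,j)$ let $\theta_f$ be the angle between $v_i$ and $-v_j$. Then

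$$\sum_fw_f\sin^2(\theta_f/2)\le\delta^6,\qquad\text{and hence}\qquad\sum_fw_f\theta_f\le\pi\delta^3.\tag{4}$$

### 5.1. The cells and their orientation

**Lemma 5.** *In expected time polynomial in $n$ and $1/\varepsilon$ one can find signs $y\in\{-1,1\}^V$ and a partition $\mathcal P$ of $V$ into cells with the following properties.*

(i) *The set $F$ of edges that lie inside a cell and are cut by $y$ has weight $1-O(\delta^2)$.*

(ii) *For each cell $C$ with $\mu(C)>1/6$ we have a unit vector $e$, its pole, such that the angle $\angle(e,y_iv_i)$ is $O(\delta)$ on $C$ and varies by at most $\delta$ on every cell.*

**Proof.** Let $k=\lceil1/\delta\rceil$ and draw independent Gaussian vectors $r_0,\dots,r_k$. Put $y_i=\operatorname{sign}(r_0\cdot v_i)$ and $u_i=y_iv_i$. Divide $V$ into classes according to the signs of $r_1\cdot u_i,\dots,r_k\cdot u_i$.

A random hyperplane separates two vectors at angle $\phi$ with probability $\phi/\pi$ [7]. An edge whose vectors are separated by all $k+1$ hyperplanes lies in a class and is cut by $y$. For an edge $f$ this fails with probability at most $(k+1)\theta_f/\pi$.

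Let $T=n^{-2}\sum\angle(u_i,u_j)$, summed over the ordered pairs lying in a common class. A pair with $\angle(v_i,v_j)=\phi$ contributes to the sum, in expectation,

$$\phi(1-\phi/\pi)^{k+1}+(\pi-\phi)(\phi/\pi)^{k+1}\le\frac{2\pi}{k+2}.$$

Thus $E[T]\le2\pi\delta$.

At most five classes have more than $n/6$ vertices. In each of them choose as pole $e$ the vector $u_j$ that minimizes the sum of $\angle(u_j,u_i)$ over the class. This sum is at most $6nT$. Draw $\xi$ uniformly from $[0,\delta)$. Form the cells by subdividing all classes according to the values of $\lfloor(\angle(e,u_i)+\xi)/\delta\rfloor$ for all the poles $e$.

An edge $f=(i,j)$ cut by $y$ has $\angle(u_i,u_j)=\theta_f$, so the subdivision separates its ends with probability at most $5\theta_f/\delta$. By (4), $E[1-w(F)]\le(3+5\pi)\delta^2$. With probability at least $1/2$, both $T$ and $1-w(F)$ are at most four times the stated bounds on their expectations. We repeat until this happens.

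A cell with more than $n/6$ vertices then contains a vertex within angle $36T=O(\delta)$ of the pole of its class. This proves (ii). ∎

Let $\mathcal Q$ be $\mathcal P$ or a refinement of it, and let $F(\mathcal Q)$ consist of the edges of $F$ inside cells of $\mathcal Q$. An *orientation* of $\mathcal Q$ is a sign vector equal to $y$ or to $-y$ on each cell. Every orientation cuts all of $F(\mathcal Q)$. The *excess* of a cell $C$ is $|\sum_{i\in C}y_i|/n$. A cell is *dominant* if its excess is greater than $\eta$ plus the sum of all the other excesses.

We use the greedy correction of [5,6] in the following form. Suppose that an orientation $x$ has mean $\eta+2t$ with $t>0$. By the parity of $B$, the number $tn$ is an integer. Function *repair*$(x)$ changes the sign of the $tn$ positive vertices of least weighted degree in $F(\mathcal Q)$. The resulting cut is feasible. For any set $A$ of positive vertices with $\mu(A)\ge t$, its weight is at least

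$$w(F(\mathcal Q))-t\,\frac{d(A)}{\mu(A)},\tag{5}$$

where $d(A)$ is the weight of the edges of $F(\mathcal Q)$ meeting $A$. Indeed no such edge has both ends in $A$, so the average degree in $A$ is $d(A)/|A|$.

**Lemma 6.** *If $\mathcal Q$ has no dominant cell, one can find in polynomial time a feasible cut, denoted balance$(\mathcal Q)$, of weight at least $w(F(\mathcal Q))-\omega$.*

**Proof.** Orient every cell so that its sum is nonnegative. Start with one group per cell, adding empty groups if there are fewer than three. While there are more than three groups, merge two of least excess. A merged group has at most half of the total excess $\sigma\le1$. So the final excesses $p\ge q\ge r$ satisfy $p\le q+r+\eta$.

Reversing the first group gives mean $P=q+r-p\ge-\eta$. If $P\le\eta$ we are done. Otherwise $\eta<P\le r\le\sigma/3$. Reversing the second group instead gives mean $Q=p+r-q\ge P$. Repair both orientations, and let $w(F(\mathcal Q))-L$ be the weight of the better result. We may assume $L>0$.

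Let $W_1$ be the weight of $F(\mathcal Q)$ in the first group. Apply (5) to the positive vertices of the last two groups in the first orientation, and to those of the first group in the second. This gives

$$1-W_1\ge\frac{2L(q+r)}{P-\eta},\qquad W_1\ge\frac{2Lp}{Q-\eta}.$$

Since $q+r>p$, the average of $P$ and $Q$ with weights $q+r$ and $p$ is at most $(P+Q)/2=r$. Adding the two inequalities and using convexity, we get $1\ge2L\sigma/(r-\eta)$. Hence $L\le(r-\eta)/(2\sigma)\le1/6-\eta/2$. ∎

**Algorithm 7.**

1. Compute $y$, $\mathcal P$ and $F$ by Lemma 5.
2. If no cell is dominant, return *balance*$(\mathcal P)$.
3. Let $C_0$ be the dominant cell and $C_1,\dots,C_J$ the others. Let $x$ be an orientation with positive sum on $C_0$ and nonpositive sum on every other cell.
4. List *repair*$(x)$. For each $j\ge1$ also list *repair*$(x^j)$, where $x^j$ is $x$ with $C_j$ reversed.
5. If $\mu(C_0)>1/6$, do the following.
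   - 5.1. Let $e$ be the pole of $C_0$, negated if $x=-y$ on $C_0$. Put $\alpha_i=\angle(e,x_iv_i)$ and $\beta_j=\min_{i\in C_j}\alpha_i$.
   - 5.2. For $0\le\lambda\le\delta$ put $S_j(\lambda)=\{i\in C_j:\alpha_i>\beta_j+\lambda\}$.
   - 5.3. For every $\lambda$ and all $1\le j_1\le j_2\le J$, form $\mathcal Q$ by splitting each of $C_{j_1},\dots,C_{j_2}$ into $S_j(\lambda)$ and $C_j\setminus S_j(\lambda)$. If $\mathcal Q$ has no dominant cell, list *balance*$(\mathcal Q)$.
6. Return the heaviest listed cut.

At most $n+1$ values of $\lambda$ need to be tried, so the list has polynomial length.

### 5.2. The weight of the returned cut

Write the weight of the returned cut as $w(F)-\omega-\ell$. We shall prove that $\ell\le\Gamma\delta^{3/2}+O(\delta^2)$. Throughout Lemmas 8–10 we may therefore assume $\ell>\delta^2$. By Lemma 6, the algorithm then passes step 2.

Let $\nu(A)=\frac1n\sum_{i\in A}x_i$. Write $\nu(C_j)=-s_j$ for $j\ge1$ and $\nu(V)=\eta+2t$, so that

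$$s_j\ge0,\qquad t>0,\qquad\nu(C_0)=\eta+2t+\sum_js_j .$$

Sums over $j$ run from 1 to $J$, and the words "positive" and "negative" refer to $x$. Put

$$\kappa=\frac\ell t,\qquad\kappa_j=\frac\ell{t+s_j}.$$

When step 5 is executed, let $N_j(\lambda)=\nu(S_j(\lambda))$, and let $c_j(\lambda)$ be the weight of the edges of $F$ leaving $S_j(\lambda)$.

**Lemma 8.** *We have $\kappa\le2$, step 5 is executed, and the following hold.*

(a) *$d(A)\ge\kappa\mu(A)$ for every set $A$ of positive vertices with $\mu(A)\ge t$.*

(b) *$d(A)\ge\kappa_j\mu(A)$ for every set $A$ of negative vertices of $C_j$ with $\mu(A)\ge t+s_j$.*

(c) *If $\sum_{j=j_1}^{j_2}\max(N_j(\lambda),0)\ge t$, then $\sum_{j=j_1}^{j_2}c_j(\lambda)\ge\ell$.*

**Proof.** Statements (a) and (b) follow from (5), applied to $x$ and to $x^j$; the latter has mean $\eta+2(t+s_j)$. Applying (5) to $x$ and its whole positive shore gives $\ell+\omega\le2t$. Hence $\kappa\le2$, and $\mu(C_0)\ge\eta+2t>\eta+\omega\ge1/6$.

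For (c), the two pieces of $C_j$ have excesses $|N_j|$ and $|N_j+s_j|$. Their sum is at least $s_j+2\max(N_j,0)$, so $C_0$ is not dominant after the splitting. An unsplit cell $C_j$ has excess $s_j<\nu(C_0)$, and the excesses of the two pieces of a split cell differ by at most $s_j$. So no other cell is dominant either. By Lemma 6, step 5.3 lists a cut of weight at least $w(F)-\sum_{j=j_1}^{j_2}c_j-\omega$, which proves (c). ∎

For an edge $f=(i,i')\in F$ put $\Delta_f=|\alpha_i-\alpha_{i'}|$. Since $x_i=-x_{i'}$ and both ends lie in one cell, $\Delta_f\le\min(\theta_f,\delta)$. Define

$$D_j=\int_0^\delta N_j(\lambda)\,\mathbf 1[N_j(\lambda)\ge t]\,d\lambda,\qquad D=\sum_j\sqrt{\kappa\kappa_j}\,D_j .$$

We bound $D$ from below using the constraint of (2), and from above using its objective.

**Lemma 9.** $D\ge2\ell-O(\delta\ell+\delta^2)$.

**Proof.** The constraint gives $\frac1n\sum_ix_i\cos\alpha_i=\frac1n\,e\cdot\sum_iv_i\le\eta$. Therefore

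$$\frac1n\sum_ix_i(1-\cos\alpha_i)\ge2t.\tag{6}$$

By Lemma 5(ii), the cell $C_0$ contributes $O(\delta^2)$ to the left side. The cell $C_j$ contributes

$$-s_j(1-\cos\beta_j)+\int_0^\delta N_j(\lambda)\sin(\beta_j+\lambda)\,d\lambda .$$

Wherever $N_j\ne0$, the sine lies in $[0,1]$ and is at most $\sin\beta_j+\delta$. Also $s_j\cos\beta_j+D_j\sin\beta_j\le(s_j^2+D_j^2)^{1/2}$. So the contribution of $C_j$ is at most

$$\gamma_j+\delta D_j+\int_0^\delta N_j\,\mathbf 1[0<N_j<t]\,d\lambda,\qquad\text{where }\gamma_j=\sqrt{s_j^2+D_j^2}-s_j.\tag{7}$$

Let $c=\sum_jc_j$. By (4), $\int_0^\delta c\,d\lambda\le\sum_{f\in F}w_f\Delta_f\le\pi\delta^3$. By Lemma 8(c), $N_j\ge t$ implies $c_j\ge\ell$. Since $N_j\le1$, it follows that $\sum_jD_j\le\pi\delta^3/\ell\le\pi\delta$.

To bound the integrals in (7), fix $\lambda$ and scan the indices $j$ in order. Close a block whenever its sum of the terms $N_j\mathbf 1[0<N_j<t]$ reaches $t$. Each closed block has sum less than $2t$, and by Lemma 8(c) there are at most $c(\lambda)/\ell$ of them. The remaining terms sum to less than $t$. The integrals therefore total at most $\delta t+2\pi t\delta^3/\ell=O(\delta t)$.

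Now (6) gives $\sum_j\gamma_j\ge2t-O(\delta t+\delta^2)$. The same lower bound holds for the sum of the numbers $\gamma_j'=\min(\gamma_j,2t)$. Finally

$$D_j^2=\gamma_j^2+2s_j\gamma_j\ge(\gamma'_j)^2\,(1+s_j/t),$$

that is, $\sqrt{\kappa\kappa_j}\,D_j\ge\kappa\gamma_j'$. Sum over $j$, and use $\kappa t=\ell$ and $\kappa\le2$. ∎

The next proof starts with the Cauchy–Schwarz step familiar from Cheeger's inequality [1]. The exact constant comes from the edge weight that Lemma 8 forces to lie on each side of a set $S_j(\lambda)$.

**Lemma 10.** $\ell D\le2(1+\delta^2)\,\delta^3\sqrt{\Gamma^4+2\ell}$.

**Proof.** Put $h_j(\lambda)=\ell N_j(\lambda)/c_j(\lambda)$ if $N_j(\lambda)\ge t$, and $h_j(\lambda)=0$ otherwise. In the first case $c_j\ge\ell$, so $h_j\le N_j$.

An edge $f\in F$ inside $C_j$ leaves $S_j(\lambda)$ for an interval of values of $\lambda$ of length $\Delta_f$. Let $M_f$ be the maximum of $h_j$ on this interval, or 0 if the interval is empty. With sums over the edges of $F$ inside $C_j$, we have

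$$\ell D_j=\int_0^\delta c_jh_j\,d\lambda\le\sum_fw_f\Delta_fM_f,\qquad\text{and we put}\quad R_j=\sum_fw_fM_f^2 .$$

From $\Delta_f\le\min(\theta_f,\delta)$ we get $\Delta_f\le2(1+\delta^2)\sin(\theta_f/2)$. By (4) and Cauchy–Schwarz,

$$\ell D\le2(1+\delta^2)\,\delta^3\Big(\sum_j\kappa\kappa_jR_j\Big)^{1/2}.\tag{8}$$

Let $W_j$ be the weight of $F$ inside $C_j$, and let $H_j=\max h_j$. Fix $0\le z<H_j$. Among the nested sets $S_j(\lambda)$ with $h_j(\lambda)>z$, let $S'$ be the smallest and $S''$ the largest. An edge with $M_f>z$ lies neither inside $S'$ nor inside $C_j\setminus S''$. Let $U'$ and $U''$ be the weights of $F$ inside these two disjoint sets.

Let $N$ and $c$ be the values of $N_j$ and $c_j$ at $S'$. The positive vertices of $S'$ have measure at least $N\ge t$, so $U'+c\ge\kappa N$ by Lemma 8(a). As $c\ge\ell$,

$$\kappa z<\frac{\kappa N\ell}c\le\frac{(U'+c)\ell}c\le U'+\ell .$$

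Similarly, the negative vertices of $C_j\setminus S''$ have measure at least $\nu(S'')+s_j\ge t+s_j$, and Lemma 8(b) gives $\kappa_jz<U''+\ell$. The edges with $M_f>z$ therefore weigh at most $W_j+2\ell-(\kappa+\kappa_j)z$. Multiplying by $2z$ and integrating over $[0,H_j]$, we obtain

$$R_j\le H_j^2\,(W_j+2\ell-b_j),\qquad b_j=\tfrac23(\kappa+\kappa_j)H_j.\tag{9}$$

It remains to sum over the cells. Each $H_j$ is at most the measure of the negative vertices of $C_j$, so $\sum_jH_j\le H:=(1-\eta)/2$. By Lemma 8(a), the edges of $F$ in $C_0$ weigh at least $\kappa(\eta+2t)$, so $\sum_jW_j<W:=1-\kappa\eta$.

Put $\zeta_j=H_j\sqrt{\kappa\kappa_j}$. Then $b_j\ge4\zeta_j/3$. Since $\kappa_j\le\kappa\le2$, we also have $\sum_j\zeta_j\le\kappa H\le1$, and in particular $\kappa\ge\zeta_j/H$. With

$$a=\frac\eta H+\frac43=\frac{2(2+\eta)}{3(1-\eta)}$$

it follows that $W-b_j\le1-a\zeta_j$. Hence

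$$\zeta_j^2(W_j-b_j)\le\frac{W_j}W\,\zeta_j^2(W-b_j)\le\frac{W_j}W\max_{\zeta\ge0}\zeta^2(1-a\zeta)=\frac{W_j}W\cdot\frac4{27a^2}=\frac{W_j}W\,\Gamma^4 .$$

Together with (9) this gives $\sum_j\kappa\kappa_jR_j\le\Gamma^4+2\ell$, and (8) completes the proof. ∎

**Theorem 11.** *Let $\eta=B/n<1$, $B\equiv n\pmod2$ and $0<\varepsilon\le1$. Given a solution of (2) of value at least $1-\varepsilon$, Algorithm 7 runs in expected time polynomial in $n$ and $1/\varepsilon$. It returns a feasible cut of weight at least*

$$1-\omega(\eta)-\Gamma(\eta)\varepsilon^{1/4}-O(\varepsilon^{1/3}),$$

*where the implied constant is absolute.*

**Proof.** By Lemma 5(i) it suffices to show that $\ell\le\Gamma\delta^{3/2}+O(\delta^2)$. We may assume that $\ell>\delta^2$ and that $\delta$ is below a small absolute constant. Lemmas 9 and 10 give

$$\ell^2\le(1+\delta^2)\,\delta^3\big(\Gamma^2+\sqrt{2\ell}\,\big)+O(\delta\ell^2+\delta^2\ell).$$

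Both $\delta^5$ and $\delta^3\sqrt\ell$ are at most $\delta^2\ell$. Thus $(1-O(\delta))\,\ell^2\le\Gamma^2\delta^3+O(\delta^2)\,\ell$. Solving for $\ell$ gives $\ell\le(1+O(\delta))\Gamma\delta^{3/2}+O(\delta^2)$, as required. ∎

Both $\omega$ and $\Gamma$ are nonincreasing, so the bound for a given $\eta$ applies to every instance with $B\ge\eta n$. Combining it with Proposition 3 and Theorem 4 gives the following.

**Corollary 12.** *For fixed $\eta$ and $\varepsilon\to0$,*

$$\Lambda(\eta,\varepsilon)=\begin{cases}\dfrac{1-3\eta}6+O(\varepsilon^{1/4})&\text{if }0\le\eta<1/3,\\[2ex]\sqrt{\dfrac{1-\eta}{2+\eta}}\,\Big(\dfrac\varepsilon3\Big)^{1/4}+O_\eta(\varepsilon^{1/3})&\text{if }1/3\le\eta<1.\end{cases}$$

The last term of (1) is also needed. The templates of Theorem 2 have $\eta=1-2/k$ and $\varepsilon\sim\pi^2/k^3$, and every $\eta$-assignment loses at least $1/k\sim(\varepsilon/\pi^2)^{1/3}$. For them $\omega(\eta)=0$ and $\Gamma(\eta)\varepsilon^{1/4}=O(k^{-5/4})$.

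## 6. Conclusions

We have bounded the integrality gap of relaxation (2), and found the leading term of its worst-case loss near value 1 for every fixed $\eta<1$. Table 1 compares the ratios $r$ of [6] with the bounds of Proposition 3 (first column) and Theorem 2, rounded upwards. For the listed values from $1/3$ to $1/2$, an analysis that bounds the optimum by $w^{\rm SDP}$ can gain at most 0.041 over [6].

**Table 1.** Ratios achieved in [6] and upper bounds on the integrality gap

| $\eta$ | 0 | 0.1 | 0.2 | 1/3 | 0.4 | 0.5 | 0.6 | 0.7 |
|---|---|---|---|---|---|---|---|---|
| $r$ | 0.699 | 0.759 | 0.788 | 0.797 | 0.798 | 0.797 | 0.795 | 0.793 |
| $\operatorname{gap}(\eta)\le$ | 0.834 | 0.838 | 0.838 | 0.838 | 0.838 | 0.838 | 0.850 | 0.878 |

These bounds concern the relaxation and do not imply computational hardness. We have not determined $\operatorname{gap}(\eta)$ exactly. In particular, we do not know whether $\operatorname{gap}(1/2)=4-\sqrt{10}$.
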